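# Semantic Distance of Memoryless Multi-layer Reasoning: An Iterated-Logarithm Law for Fixed-Length Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—In implicit semantic-aware communication, the destination regenerates the hidden part of a message by walking on a knowledge graph. The iRML architecture of Xiao, Sun, Shi and Niyato trains this walk to match the occupancy measure of expert reasoning paths, with the aim of zero semantic distance. We determine how close one can come to this aim when the expert is arbitrary and each reasoning layer sees only the current entity. In our model, all paths have $J$ steps, the interpreter selects edges of a known directed graph, and each path is generated by one of $L$ memoryless layers. We prove that the smallest achievable Kullback–Leibler divergence between the occupancy measures is, in the worst case, $\lambda+O(\log 2\lambda)$. Here $\lambda$ is the $L$-fold iterated logarithm of $J$, truncated at 1. One layer therefore loses about $\log J$ nats, two layers lose about $\log\log J$, and $\log^*J-O(1)$ layers are necessary and sufficient for a bounded loss. The lower bound uses only $L+1$ shortest paths in a graph of out-degree two. The matching upper bound is an existence result and does not depend on the size of the graph. We also show that the usual policy, obtained by normalizing the expert's occupancy measure, can lose $\Omega(J)$ nats.

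**Index Terms**—Semantic communication, imitation learning, occupancy measure, memoryless policy, multi-layer reasoning, lower bound.

## I. Introduction

Weaver distinguished the accurate transmission of symbols from the accurate conveyance of meaning [1]. One way to convey meaning is to transmit only a few explicit entities and let the destination infer the rest. Xiao et al. [2] develop this idea into an architecture called iRML. An interpreter extends each received entity into reasoning paths of length $J$, in up to $L$ layers. It is trained to use each relation as often as the source user's expert paths do. Theorem 1 of [2] associates a unique policy with the observed occupancy measure, and Theorem 2 of [2] states that optimal training drives the semantic distance to zero.

Two descriptions of the interpreter appear in [2]. In Section V-B of that paper, its state includes the current path and the step index. In Section IV-B, a Markov assumption reduces the state to the current entity. Exact matching is possible under the first description, and under the second if the expert is also memoryless. The experiments of [2], however, use shortest paths as expert paths. Such an expert generally has memory, because two shortest paths can leave the same entity in different directions. This raises the question of how well $L$ memoryless layers can imitate it.

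Three difficulties arise. First, the classical equivalence between occupancy measures and memoryless policies fails when paths are cut off after a fixed number of steps. Second, the interpreter need not reproduce any individual path. It may splice paths together, and a lower bound must exclude every useful splice. Finally, the cross-entropy distance of [2] is sensitive to rare relations, so an upper bound must reach almost every relation before the $J$ steps run out.

In this paper, we answer the question in the worst case, including the leading constant. All results concern paths of exactly $J$ steps and an interpreter that controls the next edge and keeps one layer throughout a path. Our contributions are as follows.

1. *A lower bound from shortest paths:* Let $\lambda$ be the $L$-fold iterated logarithm of $J$. For all sufficiently large $\lambda$, we construct a distribution on $L+1$ shortest paths for which every $L$-layer interpreter has excess cross-entropy at least $\lambda-7\log\lambda-7$.

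2. *A covering theorem for one layer:* For every expert and every $\delta\in(0,1/2]$, some memoryless policy reproduces all but a $4\delta$ fraction of the expert's occupancy with at least $\delta$ times its original frequency.

3. *A matching upper bound:* For every graph and expert, there are $L$ layers with excess cross-entropy at most $\lambda+\log\lambda+62$, provided each layer may use the whole graph.

4. *A separation from the standard policy:* Normalizing the expert's occupancy measure can lose $\Omega(J)$ nats, although some single layer always loses only $O(\log J)$.

Section II discusses earlier work. Sections III and IV give the model and the problem. Section V presents the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

**Implicit Semantic Communication:** The architectures in [2], [3] adapt generative adversarial imitation learning [4] to paths in a knowledge graph. Their analyses concern training. We study the approximation error that remains when the expert is known exactly and optimization is perfect.

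**Occupancy Matching:** Derman and Strauch [5] showed that a policy depending on the current state and time can reproduce the state–action marginals of any policy. For discounted or terminating processes with finite occupancy, the time index can be dropped too; see Laroche et al. [6] for a general statement. This does not preserve path length. Mixtures of stationary policies have been used for imitation at least since Abbeel and Ng [7].

**Stationary Policies over a Finite Horizon:** The closest general results that we know concern one target at a time. Li et al. [8] showed that, with $S$ states, some stationary policy attains the maximal expected number of visits to a given state–action pair up to a factor $\exp(O(S\log S))$. Zhang et al. [9] obtained the factor 6 when the process starts at the target state. Both results allow random transitions, which ours do not. Our covering theorem handles almost all edges with a single policy, from any initial distribution, with no dependence on $S$.

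On the negative side, Chatterjee and Ibsen-Jensen [10] proved memory lower bounds for finite-horizon reachability. Constant performance gaps for stationary policies are noted in [8] and by Lazzati et al. [11]. The latter observe that cloning leftward and rightward demonstrations produces a random walk, and Proposition 1 below uses the same idea. We know of no earlier determination of the worst-case occupancy divergence, even for $L=1$.

**Tools:** Our lower bound uses the Carne–Varopoulos inequality [12], [13] to create conflicts between paths, similar to those in graph orientation problems [14]. Our upper bound applies Kakutani's theorem [15] to a price adjustment, in the manner of equilibrium existence proofs [16].

## III. Multi-layer Reasoning Model

The model has the following components.

1. **Knowledge Base:** a finite directed multigraph. Its vertices $v\in V$ are entities, and its edges $a$ are entity–relation–entity triplets. Every vertex has an outgoing edge, possibly a loop.

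2. **Expert:** an arbitrary probability distribution on walks $(X_0,A_1,X_1,\dots,A_J,X_J)$, where $J\ge3$. The explicit entity $X_0$ has law $\mu$ and is delivered without error.

3. **Layer:** a memoryless policy $\pi$. At each vertex it selects an outgoing edge $a$ with probability $\pi(a)$, regardless of the past and of the step index.

4. **Interpreter:** a collection of $L$ layers with a rule for selecting one of them. The rule may be random and may depend on $X_0$. The selected layer runs for $J$ steps from $X_0$.

In [2], a layer is also tied to the entities of one abstraction level. Such a restriction only shrinks the class of interpreters, so it does not affect our lower bound. Our upper bound uses unrestricted layers.

Pooling one path from every layer gives the same occupancy measure as selecting a layer uniformly. The lower bound covers this case, and the upper bound holds for it with an additional $\log L$.

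## IV. Semantic Distance and Problem Formulation

### A. Semantic Distance

Let $T$ be uniform on $\{1,\dots,J\}$ and independent of the walk. The *occupancy measure* of a random walk is the law of $A_T$. We write $c_E$, $c_D$ and $c_\pi$ for the occupancy measures of the expert, the interpreter and a single layer $\pi$, all started from $\mu$.

The statistic-based distance of [2], called Distance-I, is the cross-entropy $-\sum_a c_E(a)\log c_D(a)$. We subtract its value at a perfect match and study

$$
D(c_E\|c_D)=\sum_a c_E(a)\log\frac{c_E(a)}{c_D(a)}.
$$

All logarithms are natural.

### B. Problem Formulation

Define

$$
R(J,L)=\sup_{\text{graphs and experts}}\ \ \inf_{L\text{-layer interpreters}} D(c_E\|c_D).
$$

The interpreter is chosen with full knowledge of the expert. A lower bound on $R(J,L)$ therefore applies to every training algorithm and every amount of data.

Put $\log^{(0)}J=J$ and $\log^{(k+1)}J=\max\{1,\log\log^{(k)}J\}$. Let $\log^*J$ be the least $k$ with $\log^{(k)}J=1$. Throughout the paper,

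$$
\lambda=\log^{(L)}J.
$$

## V. Limits of Memoryless Multi-layer Reasoning

### A. Lower Bound for Shortest-path Experts

**Theorem 1.** *There is an absolute constant $\lambda_0$ such that the following holds whenever $\lambda\ge\lambda_0$. There exist a graph with at most $(L+1)(J+1)$ vertices and out-degree at most two, and an expert supported on $L+1$ paths, such that every $L$-layer interpreter satisfies*

$$
D(c_E\|c_D)\ge\lambda-7\log\lambda-7.
$$

*The paths have distinct initial vertices, and each is the unique shortest directed path between its endpoints.*

*Proof:* See Appendix A. ∎

The idea is easiest to see for $L=1$. A frequent path and a rare path of probability $\alpha$ cross a long corridor in opposite directions, and the rare path arrives first. A memoryless policy can make the corridor passable within $J$ steps in only one direction.

If it favors the rare path, the continuation of the frequent path receives mass at most about $\alpha$. This costs about $\log(1/\alpha)$. If it favors the frequent path, the mass diverted to the rare path arrives too late to reach its end. This costs about $\alpha J/\mathrm{polylog}\,J$. Balancing the two costs gives $\log J$. For general $L$, we place $L+1$ paths in pairwise conflict and let their probabilities decrease like the reciprocals of a tower of exponentials.

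The number of explicit entities in Theorem 1 is the smallest possible for shortest-path experts. All shortest paths from one entity reach a given vertex at the same step. Hence one layer per explicit entity reproduces the expert's occupancy exactly.

### B. Covering an Expert with a Single Layer

**Theorem 2.** *For every graph, every expert and every $\delta\in(0,1/2]$, there are a memoryless policy $\pi$ and an event $B$, determined by the expert walk and $T$, such that $\Pr(B)\le4\delta$ and*

$$
c_\pi(a)\ge\delta\Pr(A_T=a,\ B^c)\qquad\text{for every edge }a.
$$

*Proof:* See Appendix B. ∎

The proof sends a fraction $\delta$ of the mass along each expert path and holds the rest in reserve. Once the paths are merged into a memoryless policy, some mass runs out of steps too early. The reserve is routed along expert prefixes to replace it. This changes the policy, and so changes where mass runs out. A fixed point makes the two consistent.

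### C. Upper Bound with Multiple Layers

**Theorem 3.** *For all $J\ge3$ and $L\ge1$, every graph and every expert admit an $L$-layer interpreter with*

$$
D(c_E\|c_D)\le\lambda+\log\lambda+62.
$$

*The rule selecting the layer need not depend on $X_0$.*

*Proof:* See Appendix C. ∎

The layers come from Theorem 2 with parameters $\delta_1\gg\dots\gg\delta_L$. Layer $l+1$ is needed only on the fraction $O(\delta_l)$ missed by layer $l$, and there it costs about $\log(1/\delta_{l+1})$. Each parameter can therefore be almost exponentially smaller than the previous one. Theorems 1 and 3 give our main conclusion.

**Corollary 1.** *Uniformly over $J\ge3$ and $L\ge1$,*

$$
R(J,L)=\lambda+O(\log2\lambda).
$$

*In particular, $R(J,L)\sim\log^{(L)}J$ as $J\to\infty$ with $L$ fixed. For $L=L(J)$, the value $R(J,L)$ stays bounded if and only if $L\ge\log^*J-O(1)$. The same statements hold when only shortest-path experts are allowed.*

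For $\lambda<\lambda_0$, the lower estimate in the corollary follows from $R(J,L)\ge0$.

### D. Comparison with the Normalized Policy

The policy associated with an occupancy measure in [2, Theorem 1] is

$$
\pi_c(a)=\frac{c_E(a)}{\sum_{a'\text{ leaving }v}c_E(a')}\qquad(a\text{ leaving }v).
$$

We define it arbitrarily where the denominator vanishes.

**Proposition 1.** *Every expert satisfies $D(c_E\|c_{\pi_c})\le J\log J$. Some expert supported on two shortest paths satisfies $D(c_E\|c_{\pi_c})\ge J/64-2$.*

*Proof:* See Appendix C. ∎

The worst-case loss of this policy can thus be reduced from at least linear to logarithmic in $J$ without adding memory. By Theorem 1, any further reduction in order requires more than one memoryless layer.

## VI. Conclusion

We have determined, to first order, the worst-case excess semantic distance of $L$ memoryless layers on paths of fixed length $J$. Each additional layer replaces the loss by its logarithm, until the loss is bounded. The zero-distance guarantee of [2] therefore does not extend to a fixed number of memoryless layers, even for shortest-path experts.

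The constants have not been optimized, and the lower bound is informative only for long paths. Its graph contains one-way edges. The upper bound does not provide an efficient training algorithm. We leave open such an algorithm, the case of random transitions, and the optimal loss when the layer index is a memory that can be updated along a path.

## Appendix A: Proof of Theorem 1

### A. Construction

Throughout this appendix, $\lambda$ exceeds a sufficiently large absolute constant. Put $u_0=\lambda$ and $u_k=\exp(u_{k-1})$, so that $u_L=J$. Since $\exp(x)\ge2x$, we have $u_k\ge2^k\lambda$ and $\log J=u_{L-1}\ge L\lambda$. Define

$$
\ell=\left\lceil\frac{J}{(\log J)^2}\right\rceil,\qquad h=L(\ell+1),\qquad g_k=\left\lceil\frac{J}{u_{k-1}}\right\rceil\quad(1\le k\le L).
$$

Let $\tau_L=1$ and $\tau_{k-1}=\tau_k+g_k+3h$. Then $Lh\le3J/\lambda^2$, and

$$
\tau_0\le1+L+\frac{2J}{\lambda}+3Lh\le\frac{3J}{\lambda}.\tag{1}
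$$

Take disjoint directed paths $P_0,\dots,P_L$, each with vertices at positions $0,\dots,J$. For every $0\le i<k\le L$ and $0\le s\le\ell$, identify

- position $\tau_k+(k-1-i)(\ell+1)+s$ of $P_k$, and
- position $\tau_k+g_k+2h+\ell-s$ of $P_i$.

These $\ell+1$ vertices form the *corridor* $S_{ik}$, which $P_i$ and $P_k$ traverse in opposite directions. All positions used for a given $k$ lie in $[\tau_k,\tau_{k-1})$, and no position is used twice. Add a loop at the end of each path. The paths are edge-disjoint, and every out-degree is one or two.

*Block $k$* consists of the corridors $S_{k-1,k},\dots,S_{0k}$ and the edges of $P_k$ that join them in this order. The path $P_j$ meets blocks $L,\dots,j+1$ in one corridor each, and then runs through all of block $j$ if $j\ge1$. Its remaining part is its *tail*.

Order the corridors by decreasing $k$ and then by decreasing $i$. Every path respects this order. Hence a walk never returns to a corridor that it has left. It also never leaves a tail that it has entered, apart from taking the final loop.

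Let $F_0$ be the last $J-\tau_0$ edges of $P_0$. For $j\ge1$, let $F_j$ be the last $g_j$ edges of $P_j$. By (1), $F_j$ lies in the tail of $P_j$. Finally, put

$$
\xi=\exp\left(-\frac{J}{4(\log J)^4}\right).
$$

### B. Key Lemmas

**Lemma 1.** *Suppose a walk of at most $J$ steps starts at the initial vertex of $P_i$ and uses an edge of $F_j$, where $i\le j$. Then $i=j$, and the walk follows $P_j$ except possibly for backtracking inside corridors. In particular, it crosses every corridor of $P_j$ in the direction of $P_j$.*

**Lemma 2.** *For every memoryless policy and every corridor, there is an end of the corridor from which the other end is reached within $J$ steps with probability at most $\xi$.*

### C. Proof of Lemma 1

A walk that enters block $k$ along $P_r$, with $r<k$, enters at $S_{rk}$. It can leave the block only along some $P_{r'}$ with $r'\le r$, or into the tail of $P_k$. Our walk reaches the tail of $P_j$. It therefore passes through blocks $L,\dots,j+1$, and the index of the path that it follows between blocks never increases. Let $r\le i$ be this index after those blocks.

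Suppose $r=j$. Then $i=j$, and the walk entered and left each block $k>j$ along $P_j$. So it stayed in $S_{jk}$ and crossed it. If $j\ge1$, it next enters block $j$ along $P_j$. Leaving that block along another path makes the tail of $P_j$ unreachable, so the walk crosses all corridors of the block in order. This is the stated conclusion.

Suppose $r<j$. All paths of index below $k$ enter block $k$ at the same position and leave it $\ell$ positions later. The walk thus gains at most $\ell$ positions, relative to its elapsed time, in each block $k>j$. It enters block $j$ no earlier than time

$$
\tau_j+g_j+2h-L\ell\ge\tau_j+g_j+h.
$$

The tail of $P_j$ starts at a position below $\tau_j+h$. On this tail, the walk is therefore more than $g_j$ steps behind $P_j$. It cannot reach $F_j$ by time $J$, a contradiction. ∎

### D. Proof of Lemma 2

Replace the exit edge at each end of the corridor by a loop of the same probability. This cannot decrease either crossing probability. If some internal edge has probability zero, one direction is impassable and we are done. Otherwise we have an irreducible birth–death chain, which is reversible with respect to its stationary law $\rho$.

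For a reversible chain with transition matrix $K$, the Carne–Varopoulos inequality [12], [13] states that

$$
K^n(x,y)\le2\sqrt{\frac{\rho(y)}{\rho(x)}}\exp\left(-\frac{\operatorname{dist}(x,y)^2}{2n}\right),
$$

where the distance is taken in the transition graph. Label the two ends $x,y$ so that $\rho(y)\le\rho(x)$. Summing over $1\le n\le J$ bounds the crossing probability from $x$ by $2J\exp(-\ell^2/(2J))\le\xi$. ∎

### E. Proof of Theorem 1

Lemma 1 with $i=j$ shows that $P_j$ is the unique shortest path between its endpoints. The expert selects $P_j$ with probability $\alpha_j$, where

$$
\alpha_j=\frac{u_{j-1}^7}{u_j}\quad(1\le j\le L),\qquad\alpha_0=1-\sum_{j=1}^L\alpha_j.
$$

For notation, set $\alpha_{L+1}=\xi$ and $\kappa_j=\log\frac{\alpha_j}{2\alpha_{j+1}}-1$. Using $\alpha_j\ge1/u_j$ for $1\le j\le L$, we obtain

$$
\kappa_j\ge u_j-8\log u_j-2\ge\frac{u_j}{2}\quad(1\le j<L),\qquad\kappa_L\ge\frac{J}{8(\log J)^4}.\tag{2}
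$$

In particular, $\alpha_{j+1}\le\alpha_j/2$ for $1\le j\le L$. Consequently,

$$
\alpha_0\ge1-2\alpha_1\ge1-\frac1\lambda,\qquad\kappa_0\ge\lambda-7\log\lambda-3.\tag{3}
$$

Say that a layer *serves* $P_j$ if, for each corridor of $P_j$, it moves from the entrance of $P_j$ to its exit within $J$ steps with probability greater than $\xi$. Any two paths share a corridor in opposite directions. By Lemma 2, a layer serves at most one path. Since there are $L$ layers and $L+1$ paths, some $P_j$ is served by no layer.

Consider the probability that the interpreter uses an edge of $F_j$. By Lemma 1, it is zero from the start of $P_i$ when $i<j$. From the start of $P_j$ it is at most $\xi$, by Lemma 1 and the strong Markov property at the entrance of a corridor where the selected layer fails. The total probability is therefore at most

$$
\xi+\sum_{i=j+1}^L\alpha_i\le2\alpha_{j+1}.
$$

A walk uses each edge of $F_j$ at most once. Hence

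$$
p:=c_E(F_j)=\frac{\alpha_j|F_j|}{J},\qquad q:=c_D(F_j)\le\frac{2\alpha_{j+1}|F_j|}{J}.
$$

The log-sum inequality and the bound $(1-p)\log\frac{1-p}{1-q}\ge q-p\ge-p$ give

$$
D(c_E\|c_D)\ge p\left(\log\frac pq-1\right)\ge\frac{\alpha_j|F_j|}{J}\,\kappa_j.
$$

We bound the last expression using (1)–(3).

- If $j=0$, it is at least $(1-4/\lambda)(\lambda-7\log\lambda-3)\ge\lambda-7\log\lambda-7$.
- If $1\le j<L$, it is at least $\frac{u_{j-1}^7}{u_j}\cdot\frac1{u_{j-1}}\cdot\frac{u_j}2=\frac{u_{j-1}^6}{2}\ge\lambda$.
- If $j=L$, it is at least $\frac{(\log J)^7}{J}\cdot\frac1{\log J}\cdot\frac{J}{8(\log J)^4}=\frac{(\log J)^2}{8}\ge\lambda$.

This proves the theorem. ∎

## Appendix B: Proof of Theorem 2

### A. Construction

For a function $z$ on edges, let $z^{\rm in}(v)$ and $z^{\rm out}(v)$ be its sums over the edges entering and leaving $v$. We write $\mathbb E[Y;C]$ for $\mathbb E[Y\mathbf 1_C]$.

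Given prices $p\in[0,2]^V$, put $\phi(v)=\min\{p(v),1\}$ and $\psi(v)=\min\{2-p(v),1\}$. Assign to the expert walk the weights

$$
W_t=\max\{\delta,\phi(X_t),\dots,\phi(X_J)\}\prod_{s=0}^{t-1}\psi(X_s)\quad(0\le t\le J),\qquad W_{J+1}=0.
$$

They lie in $[0,1]$ and are nonincreasing in $t$. A price above $\delta$ draws extra mass toward a vertex, and a price above 1 also reduces the mass that continues past it. Define the initial mass, the flow and the stopped mass by

$$
m(v)=\mathbb E[W_0;X_0=v],\qquad z(a)=\sum_{t=1}^J\mathbb E[W_t;A_t=a],
$$

$$
\sigma(v)=\sum_{t=0}^J\mathbb E[W_t-W_{t+1};X_t=v].
$$

Then $m\le\mu$, and

$$
m+z^{\rm in}=z^{\rm out}+\sigma,\tag{4}
$$

since at $v$ both sides equal $\sum_{t=0}^J\mathbb E[W_t;X_t=v]$.

A *subpolicy* is a function $Q\ge0$ on edges with $Q^{\rm out}\le1$. Run $Q$ for $J$ steps from the measure $m$, discarding any mass that selects no edge. Let $x(v)$ be the mass at $v$ summed over times $0,\dots,J-1$, and let $\nu(v)$ be the mass at $v$ at time $J$. The total flow on an edge $a$ leaving $v$ is $y(a)=x(v)Q(a)$. We have

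$$
m+y^{\rm in}=x+\nu.\tag{5}
$$

Finally, set

$$
d=z^{\rm out}+\sigma-\min\{\nu,(1-\delta)\sigma\}\ \ge\ z^{\rm out}+\delta\sigma.\tag{6}
$$

All these quantities are continuous functions of $(p,Q)$.

### B. Key Lemmas

**Lemma 3.** *There is a pair $(p,Q)$ such that, for every vertex $v$:*

*(i) $d(v)Q(a)=z(a)$ for each edge $a$ leaving $v$;*

*(ii) if $p(v)>0$, then $\nu(v)\ge(1-\delta)\sigma(v)$;*

*(iii) if $z^{\rm out}(v)>0$, then $\nu(v)\le(1-\delta)\sigma(v)$.*

**Lemma 4.** *For any such pair, $y=z$.*

### C. Proof of Lemma 3

Kakutani's theorem [15] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

Map $(p,Q)$ to the set of pairs $(p',Q')$ defined as follows. The vector $p'$ is $p+\nu-(1-\delta)\sigma$, with each coordinate clipped to $[0,2]$. The subpolicy $Q'$ is any solution of $d(v)Q'(a)=z(a)$ for all $v$ and all $a$ leaving $v$. A solution exists by (6). The values are convex, and the graph is closed by continuity. So there is a fixed point, and it satisfies (i).

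If $p(v)>0$ and $\nu(v)<(1-\delta)\sigma(v)$, then $p'(v)<p(v)$. This proves (ii). If $\nu(v)>(1-\delta)\sigma(v)$, then $p'(v)=p(v)$ forces $p(v)=2$. In that case $\psi(v)=0$, so $z^{\rm out}(v)=0$. This proves (iii). ∎

### D. Proof of Lemma 4

Let $N=\{v:m(v)+z^{\rm in}(v)>0\}$ and $U=\{v:z^{\rm out}(v)>0\}$. By (4) and (6), $U\subseteq N$ and $d>0$ on $N$. By (i), an edge leaving a vertex of $N$ has $Q(a)>0$ exactly when $z(a)>0$. The run of $Q$ therefore stays in $N$. It follows that $y$ and $z$ both vanish on every edge whose initial vertex is outside $U$.

On $U$, property (iii) and (4) give $d=m+z^{\rm in}-\nu$. Comparing with (5), we get $x-d=y^{\rm in}-z^{\rm in}$ on $U$. By (i), the row vector $f=(x-d)|_U$ satisfies

$$
f=fQ_U,
$$

where $Q_U$ is the substochastic transition matrix induced by $Q$ on $U$.

We claim that $Q_U^n\to0$. Fix $v\in U$. Some expert walk of positive probability leaves $v$ with positive weight. Follow it to the last index $t$ with $W_t>0$. All edges on the way have $Q>0$, and $\sigma(X_t)>0$. Either $X_t\notin U$, or $Q^{\rm out}(X_t)<1$ by (i) and (6). So from every vertex of the finite set $U$, mass is lost with positive probability within finitely many steps. This proves the claim.

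Hence $f=0$, and (i) gives $y=z$. ∎

### E. Proof of Theorem 2

Take the pair from Lemma 3. Mass that survives until time $J$ has traversed $J$ edges. By Lemma 4,

$$
\nu(V)\le\frac1J\sum_a y(a)=\frac1J\sum_a z(a)=\mathbb E W_T.\tag{7}
$$

Next, $\sigma(V)=\mathbb EW_0\le1$. If $t<J$ and $p(X_t)=0$, then $W_{t+1}=W_t$. If $p(X_J)=0$, then $W_J\le\delta$. Therefore $\sigma\{p=0\}\le\delta$, and (ii) gives

$$
\nu(V)\ge(1-\delta)\,\sigma\{p>0\}\ge\mathbb EW_0-2\delta.\tag{8}
$$

Together, (7) and (8) yield $\mathbb E[W_0-W_T]\le2\delta$.

Let $B=\{W_T<\delta\}$. On $B$, some vertex of the walk has $\psi<1$. That vertex has $\phi=1$, so $W_0=1$. Since $W_0-W_T$ is nonnegative and exceeds $1-\delta$ on $B$,

$$
\Pr(B)\le\frac{2\delta}{1-\delta}\le4\delta.
$$

Complete $Q$ to any policy $\pi\ge Q$. Because $\mu\ge m$,

$$
c_\pi(a)\ge\frac{y(a)}J=\mathbb E[W_T;A_T=a]\ge\delta\Pr(A_T=a,\ B^c).\qquad∎
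$$

## Appendix C: Proofs of Theorem 3 and Proposition 1

### A. Key Lemma

**Lemma 5.** *If a memoryless policy satisfies $\pi\ge\theta\pi_c$ for some $\theta>0$, then*

$$
\sum_{a:\,c_E(a)>0} c_E(a)\left(\frac{c_E(a)}{c_\pi(a)}\right)^{1/J}\le\frac J\theta.
$$

### B. Proof of Lemma 5

For the expert, put $c_t(a)=\Pr(A_t=a)$, $n_t(v)=\Pr(X_{t-1}=v)$ and $n=\sum_{t=1}^Jn_t$. As in [5], let $P^*$ be the law of the walk that starts from $\mu$ and, at step $t$, leaves $v$ along $a$ with probability $c_t(a)/n_t(v)$. By induction on $t$, it has the same edge marginals as the expert.

We have $\pi(a)\ge\theta c_t(a)/n(v)$. The likelihood ratio $\Lambda$ of $P^*$ to the path law of $\pi$ therefore satisfies, $P^*$-almost surely,

$$
\Lambda^{1/J}\le\frac1\theta\left(\prod_{t=1}^J\frac{n(X_{t-1})}{n_t(X_{t-1})}\right)^{1/J}\le\frac1{\theta J}\sum_{t=1}^J\frac{n(X_{t-1})}{n_t(X_{t-1})}.
$$

Each summand has $P^*$-mean at most $\sum_vn(v)=J$. Thus $\mathbb E^*\Lambda^{1/J}\le J/\theta$.

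Moreover, $\mathbb E_\pi[\Lambda\mid A_T=a]=c_E(a)/c_\pi(a)$. By conditional Jensen's inequality, the sum in the lemma is at most $\mathbb E_\pi\Lambda^{1+1/J}=\mathbb E^*\Lambda^{1/J}$. ∎

### C. Proof of Theorem 3

First suppose that no truncation occurs in the definition of $\lambda$. Then $u_0=\lambda\ge1$ and $u_l=\exp(u_{l-1})$ give $u_L=J$ and $u_l\ge2^l$. For $1\le l\le L$, apply Theorem 2 with

$$
\delta_l=\frac1{u_{l-1}u_l}\le\frac1e
$$

to obtain a policy $\pi_l$ and an event $B_l$.

Replace $\pi_L$ by $(1-1/J)\pi_L+\pi_c/J$. Every path keeps at least a fraction $(1-1/J)^J\ge1/4$ of its probability. Select layer $l$ with probability at least $2^{-l}$. Then

$$
c_D(a)\ge2^{-l-2}\delta_l\Pr(A_T=a,\ B_l^c)\qquad(1\le l\le L).\tag{9}
$$

Under the expert law, put $\varrho=c_E(A_T)/c_D(A_T)$, so that $D(c_E\|c_D)=\mathbb E\log\varrho$. Let $Z$ be the least $l$ for which $B_l$ does not occur, with $Z=L+1$ if all of them occur. Write $q_l=\Pr(Z=l)$. For $l\ge2$, we have $q_l\le\Pr(B_{l-1})\le4\delta_{l-1}$.

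For $l\le L$, (9) gives $\mathbb E[\varrho;Z=l]\le2^{l+2}/\delta_l$. By Jensen's inequality,

$$
\mathbb E[\log\varrho;Z=l]\le q_l\log\frac{2^{l+2}}{\delta_lq_l}.
$$

The function $q\log(C/q)$ increases on $0\le q\le C/e$, which lets us replace each $q_l$ by its upper bound. The term $l=1$ is at most

$$
\log(8/\delta_1)=\lambda+\log\lambda+\log8.
$$

For $2\le l\le L$, use $l\le u_{l-1}$ and $\log(1/\delta_{l-1})\le\log(1/\delta_l)\le2u_{l-1}$. The $l$th term is at most

$$
4\delta_{l-1}\log\frac{2^l}{\delta_{l-1}\delta_l}\le20\,\delta_{l-1}u_{l-1}=\frac{20}{u_{l-2}}.
$$

These terms sum to at most 40.

For the remaining event, apply Lemma 5 to the last layer with $\theta=1/J$. It gives $\mathbb E\varrho^{1/J}\le2^{L/J}J^2\le2J^2$. Since $q_{L+1}\le4/(J\log J)$, Jensen's inequality yields

$$
\mathbb E[\log\varrho;Z=L+1]\le Jq_{L+1}\log\frac{2J^2}{q_{L+1}}\le\frac4{\log J}\log\frac{J^3\log J}{2}\le16.
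$$

Altogether, $D(c_E\|c_D)\le\lambda+\log\lambda+59$.

If truncation occurs, then $\lambda=1$. Use only $L'$ layers, where $L'<L$ is the largest number of untruncated iterations. Since $J\ge3$, we have $L'\ge1$, and $\log^{(L')}J<e$. The bound just proved is then at most $e+60<\lambda+\log\lambda+62$. ∎

### D. Proof of Proposition 1

The upper bound follows from Lemma 5 with $\theta=1$ and Jensen's inequality.

For the lower bound, take the vertices $0,\dots,J$, with edges in both directions between consecutive vertices. The expert walks from $0$ to $J$ or from $J$ to $0$, each with probability $1/2$. Then $c_E$ is uniform on the $2J$ edges, and $\pi_c$ is simple random walk reflected at both ends.

Let $F$ be the set of edges ending in $[J/4,3J/4]$. We have $c_E(F)\ge(J-1)/(2J)$. The reflected walk is obtained by folding a simple random walk on $\mathbb Z$, and folding does not increase the displacement. Hoeffding's inequality gives $c_{\pi_c}(F)\le2\exp(-J/32)$. By the log-sum inequality,

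$$
D(c_E\|c_{\pi_c})\ge c_E(F)\log\frac1{c_{\pi_c}(F)}-\log2\ge\frac{J-1}{64}-2\log2\ge\frac J{64}-2.\qquad∎
$$
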